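# On the Complexity of Markov Decision Processes with Two States per Color

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beauquier, Burago, de Rougemont and Slissenko studied Markov decision processes in which each observable color is shared by at most $m$ states. For fixed $m$ they approximate the optimal probability of reaching a target in $k$ steps, with additive error, in time polynomial in $k$. We remove the horizon for $m=2$. The optimal probability of ever reaching the target, and a policy that nearly attains it, are computable with relative error $\varepsilon$ in time polynomial in the input and $1/\varepsilon$. No discounting or assumption on the transitions is needed. We also obtain relative error for every fixed $m$ under a finite horizon, and show that exact optimization is PSPACE-hard for $m=2$, the case those authors left open.

## 1 Introduction

### 1.1

A controller moves on a finite colored graph. Its actions have random outcomes, it sees only the colors of the visited vertices, and it wants to reach a target. The largest number $m$ of vertices of one color, the *multiplicity*, measures how much is hidden from it.

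For $m=1$ the problem is solved by linear programming. For unbounded $m$ it is PSPACE-complete under a finite horizon [PT87], and no algorithm approximates the optimum under an infinite horizon [MHC03]. Bounded multiplicity was treated in [BdRS96] and [BBdRS05, Theorems 10 and 11]. There, exact optimization is shown NP-hard for $m=3$, and the case $m=2$ is posed as a question. For fixed $m$, an additive approximation is given whose running time is polynomial in the number of steps.

For the infinite horizon, approximation algorithms have since been found under restrictions on the dynamics. In multiple-environment processes the hidden part of the state never changes [RS14], [CDRS25], [BR26]. In posterior-deterministic processes a state, once known, stays known [FGKPV26]. In revealing processes the state is disclosed with positive probability at every step [ACLS25]. None of these classes contains all graphs of multiplicity 2, where information can be gained and lost repeatedly, and the approximation algorithms in these papers have no polynomial time bound. Our main result is a fully polynomial scheme for all graphs of multiplicity 2.

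### 1.2

Section 2 gives the notions and section 3 states the results.

In section 4 we treat processes that stop with an exponentially small probability at each step. A random concave distortion of the success probabilities turns the value function into a smooth function that still satisfies the Bellman inequalities. A search among piecewise polynomial functions then suffices. Representing values by linear forms is due to [SS73], and solving Bellman inequalities in a small function space goes back to [SS85]. Smoothing by averaging perturbed solutions resembles Krylov's method of shaking the coefficients [Kry00].

In section 5 we reduce the general case to that of section 4. We use end components [dA97], as do [RS14] and [FGKPV26]. We also adapt the treatment of cycles for linear inequalities in two variables [Sho81], [AS80].

Section 6 completes the proofs of the theorems.

## 2 Main Notions

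### 2.1 Uncertainty Model.

An *MDP-graph* $G=(V,A,C,clr,\rho,s)$ has finite sets of states, actions and colors, a coloring $clr:V\to C$, transition probabilities $\rho$ and an initial distribution $s$. All numbers are rational and written in binary. The graph has *multiplicity* $m$ if every color has at most $m$ states.

A *policy* is a map $\sigma:C^+\to A$. For a target $T\subseteq V$, let $R_k(\sigma)$ be the probability of visiting $T$ within $k$ steps, $k\in\mathbb N\cup\{\infty\}$. Put $p_k^{opt}=\sup_\sigma R_k(\sigma)$.

As in [BBdRS05], a *universal strategy* is an algorithm that receives the instance and the string $W$ of colors seen so far, and outputs the next action.

### 2.2 Systems.

We work with a matrix form of the model. A *system* of multiplicity $m$ consists of disjoint *cells* of at most $m$ states each. Every cell $c$ has its own nonempty set of actions. An action $a$ has a reward column $r^a$ and a list of *branches*. Branch $j$ leads to a cell $c_j$ and carries a $c\times c_j$ matrix $M_j$. The data are nonnegative rationals with
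$$r^a+\sum_j M_j\mathbf 1\le\mathbf 1 .$$
In state $h$, the action ends the process with success with probability $r^a_h$. It takes branch $j$ to state $h'$ with probability $(M_j)_{hh'}$. Otherwise the process ends with failure. The controller sees the branch taken.

An MDP-graph gives a system. The cells are the nonempty color classes of $V\setminus T$, each action has one branch per cell, and the reward is the probability of stepping into $T$.

Notations:

- $N$ is the number of states, and $1/\mu$ is the least common denominator of the data.
- A *weight* $z$ is a nonnegative row indexed by one cell, and $|z|$ is the sum of its coordinates.
- A *belief* is a weight $b$ with $|b|=1$. The *point belief* at state $h$ is $e_h$.
- The *posteriors* of $b$ under an action are the beliefs $bM_j/|bM_j|$ with $bM_j\ne0$.

### 2.3 Values and Majorants.

All functions of weights below are positively homogeneous. Put
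$$P_aU(z)=\sum_jU(zM_j),\qquad Q_aU(z)=zr^a+P_aU(z).$$
The optimal probabilities of success are
$$F_0=0,\qquad F_{k+1}=\max_aQ_aF_k,\qquad F=\lim_k F_k. \tag{1}$$
We call $F$ the *value*. It satisfies $F=\max_aQ_aF$. For the system of a graph, $p_k^{opt}=s(T)+\sum_cF_k(s|_c)$, and likewise for $k=\infty$. So it suffices to treat a system with a rational initial belief.

A function is *regular* if on each cell it is a supremum of forms $z\alpha$ with $\alpha\in[0,1]^c$. A regular function is convex, subadditive, monotone and 1-Lipschitz in the $l^1$ metric. The functions $F_k$ and $F$ are regular.

A regular function $H$ is *excessive* if $H\ge P_aH$ for all $a$. In particular $F$ is excessive.

A function $U$, regular or not, is a *majorant* if $U\ge Q_aU$ for all $a$. By induction in (1), every nonnegative majorant is at least $F$.

## 3 Bounded Unobservability

### 3.1 Complexity of Optimization.

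The main result is the following.

**Theorem 1.** *Let an MDP-graph $G$ of multiplicity 2, a target $T$ and a rational $\varepsilon\in(0,1)$ be given.*

*(i) A rational $p$ with $(1-\varepsilon)p_\infty^{opt}\le p\le p_\infty^{opt}$ is computable in deterministic time polynomial in the size of the input and $1/\varepsilon$.*

*(ii) There is a universal strategy with $R_\infty\ge(1-\varepsilon)p_\infty^{opt}$ whose running time is polynomial in the size of the input, $1/\varepsilon$ and $|W|$.*

Two simpler results complement it. The first replaces the additive error in [BBdRS05, Theorem 11] by a relative one, and is used to prove Theorem 1(ii).

**Theorem 2.** *For every fixed multiplicity $m$, both assertions of Theorem 1 hold for $R_k$ with finite $k$, the running time being polynomial also in $k$.*

The second strengthens [BBdRS05, Theorem 10] and answers the question about multiplicity 2.

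**Theorem 3.** *For multiplicity 2 and unary $k$, deciding whether $p_k^{opt}\ge p$ is PSPACE-complete, and computing the first action of an optimal policy is PSPACE-hard. Both hardness assertions also hold for $k=\infty$.*

Its proof shows that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in Theorem 1 unless P = PSPACE. We make no attempt to optimize the degrees of the polynomials.

### 3.2 Slow Convergence.

Theorem 1 cannot be obtained by truncating the horizon. Take one cell with two states, the uniform initial belief and two actions. The first action stops, with reward $(1,0)^{\mathsf T}$. The second has a branch with matrix $\frac12\mathrm{diag}(1,1-2^{-n})$, and another branch that spreads the remaining probability equally over both states.

Arbitrarily long runs of the first branch occur almost surely, so the value is 1. But the belief in state 1 exceeds $2/3$ only after a run longer than $2^{n-1}$. Hence $F_k\le 2/3+k\,2^{-2^{n-1}}$ at the initial belief, and a doubly exponential horizon is needed.

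### 3.3 Relations with the Max Word Problem.

The reduction in [BBdRS05, 7.1.3] from the Max Word Problem for stochastic $m\times m$ matrices multiplies the objective by a constant. So Theorem 2 gives a fully polynomial scheme with relative error for every fixed $m$. When $m$ is part of the input, approximation within a constant factor is NP-hard [Con91].

## 4 Leaky Systems

In sections 4 and 5 the multiplicity is 2. A system is *$\eta$-leaky* if $\sum_jM_j\mathbf 1\le(1-\eta)\mathbf 1$ for every action.

**Proposition 1.** *Given rationals $\eta,\theta,\varepsilon\in(0,1)$, an $\eta$-leaky system and a rational belief $b$, one can compute $p$ with*
$$F(b)\le p\le(1+\varepsilon)F(b)+\theta$$
*in time polynomial in $1/\varepsilon$ and the binary size of the input.*

In particular, $\eta$ and $\theta$ may be exponentially small.

### 4.1 Concave Distortions.

For a cell $c$ let
$$K_c=\{\alpha\in[0,1]^c:\ z\alpha\le F(z)\text{ for all weights }z\text{ on }c\}.$$
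This set is compact, and $F(z)=\max_{\alpha\in K_c}z\alpha$ by regularity. For a continuous function $\varphi$ on $[0,1]$, applied coordinatewise, put
$$F^\varphi(z)=\max_{\alpha\in K_c}z\varphi(\alpha).$$

**Lemma 1.** *If $\varphi$ is concave, $\varphi(0)=0$ and $\varphi(1)\ge1$, then $F^\varphi$ is a majorant.*

**Proof.** Fix $z$ and $a$. Let $\alpha_j\in K_{c_j}$ attain $F^\varphi(zM_j)$, and put $\alpha=r^a+\sum_jM_j\alpha_j$. Then $\alpha\in K_c$, since $z'\alpha\le Q_aF(z')\le F(z')$ for all $z'$.

Each coordinate of $\alpha$ is a convex combination of $1$, $0$ and coordinates of the $\alpha_j$. Jensen's inequality gives $\varphi(\alpha)\ge r^a+\sum_jM_j\varphi(\alpha_j)$. Multiply by $z$. □

### 4.2 A Smooth Majorant.

Put $\delta=\varepsilon/(2N)$.

**Lemma 2.** *For every integer $q\ge1$ there is a 2-Lipschitz majorant $\bar U$ with $F\le\bar U\le(1+\varepsilon)F$ and the following property. For each two-state cell and each $t_0>0$, some polynomial $\Pi$ of degree at most $q$ satisfies*
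$$|\bar U(1,t)-\Pi(t)|\le2^{1-q}(1+t)\qquad\text{for }t_0\le t\le(1+\delta/20)t_0 .$$
*The coefficients of $\Pi$ are bounded in absolute value by $(q/\delta+t_0+1/t_0)^{O(q)}$.*

**Proof.** For each two-state cell $c$, let $v_c$ be the minimum of $F$ over its beliefs. Take independent random variables $\xi_c$, each a sum of $q$ independent variables uniform on $[0,\delta/q]$. Define
$$\varphi(t)=\int_0^t\exp\Big(\sum_{c:\ v_c>w}\xi_c\Big)\,dw,\qquad \bar U=\mathbf E\,F^\varphi .$$
The slope of $\varphi$ is nonincreasing and lies in $[1,e^{N\delta}]\subseteq[1,1+\varepsilon]$. So each $F^\varphi$ is a 2-Lipschitz majorant between $F$ and $(1+\varepsilon)F$. These properties survive averaging.

Fix $c$, and let $v=v_c$ be attained at the belief $b^*$. Let $\psi$ be the function $\varphi$ with $\xi_c$ replaced by 0. It is independent of $\xi_c$. The difference $\varphi(t)-\varphi(v)$ equals $\psi(t)-\psi(v)$ for $t\ge v$, and equals $e^{\xi_c}(\psi(t)-\psi(v))$ for $t\le v$. Put
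$$L_1(z)=\max\{z(\psi(\alpha)-\psi(v)\mathbf 1):\ \alpha\in K_c,\ \alpha_1\ge v\ge\alpha_2\},$$
and define $L_2$ in the same way with $\alpha_2\ge v\ge\alpha_1$. Since $v\mathbf 1\in K_c$, we have $0\le L_1(x,y)\le2x$ and $0\le L_2(x,y)\le2y$.

Every $\alpha\in K_c$ has $b^*\alpha\le v$, and hence has a coordinate at most $v$. The vectors with both coordinates at most $v$ are dominated by $v\mathbf 1$. Therefore
$$F^\varphi(x,y)=\varphi(v)(x+y)+\max\{L_1(x,e^{\xi_c}y),\ L_2(e^{\xi_c}x,y)\}. \tag{2}$$

The two terms under the maximum are never both positive. Indeed, suppose the first is positive at a belief $b$. By concavity, $\varphi(t)-\varphi(v)$ is at most a fixed positive multiple of $t-v$. So $b\alpha>v\ge b^*\alpha$ for some $\alpha$ with $\alpha_1\ge\alpha_2$, which forces $b_1>b_1^*$. Symmetrically, positivity of the second term forces $b_1<b_1^*$.

The maximum in (2) is thus a sum. Taking expectations,
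$$\bar U(1,t)=(1+t)\,\mathbf E\varphi(v)+f_1(t)+tf_2(t),$$
$$f_1(t)=\mathbf E\,g_1(\ln t+\xi_c),\qquad f_2(t)=\mathbf E\,g_2(\ln t-\xi_c),$$
where $g_1(\tau)=\mathbf EL_1(1,e^\tau)$ and $g_2(\tau)=\mathbf EL_2(e^{-\tau},1)$ are continuous with values in $[0,2]$.

The derivative of an average over a uniform shift of length $\delta/q$ is a difference quotient with that step. Hence $f_i\in C^q$, and with $D=t\,\frac{d}{dt}$ we have $|D^jf_i|\le2(2q/\delta)^j$ for $j\le q$. It follows that
$$|t^jf_i^{(j)}(t)|=|D(D-1)\cdots(D-j+1)f_i(t)|\le2(3q/\delta)^j. \tag{3}$$

Replace each $f_i$ by its Taylor polynomial of degree $q-1$ at $t_0$. On the stated interval the error in $f_i$ is at most
$$2(3q/20)^q/q!\le2(3e/20)^q\le2^{1-q}.$$
The bound on the coefficients also follows from (3). □

### 4.3 Algorithm.

**Proof of Proposition 1.** Put $\kappa=\eta\theta/16$ and $t_i=(1+\delta/20)^i$. Take the least $q$ and $I$ with $2^{1-q}\le\kappa$ and $t_I\ge4/\kappa$.

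Let $\mathcal E$ be the linear space of functions that are linear on each one-state cell and have the following form on each two-state cell:

- $x\,\Pi_i(y/x)$ with $\deg\Pi_i\le q$, on the sector $t_i\le y/x<t_{i+1}$, for $-I\le i<I$;
- a multiple of $x+y$, on each of the two remaining sectors.

Continuity is not required. The dimension of $\mathcal E$ is polynomial, and we identify its elements with their coefficient vectors.

**Claim 1.** *Every majorant $U\in\mathcal E$ satisfies $U\ge F$.*

The supremum $d$ of $F-U$ over beliefs is finite. If $d>0$, then $F-U\le\max_aP_a(F-U)$ gives $d\le(1-\eta)d$, a contradiction.

**Claim 2.** *There is an integer $R$ of polynomial size, computable in polytime, such that the majorants $U\in\mathcal E$ of norm at most $R$ with $U(b)\le(1+\varepsilon)F(b)+\theta/2$ contain a ball of radius $1/R$.*

Some $\tilde U\in\mathcal E$ is within $\kappa|z|$ of $\bar U(z)$ everywhere. This follows from Lemma 2 on the inner sectors and from the Lipschitz property on the outer ones. Its coefficients are at most exponential in a polynomial, and so are the basis functions on beliefs.

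So, for suitable $R$, every $U$ in the ball of radius $1/R$ around $\tilde U+\frac\theta4|\cdot|$ has norm at most $R$ and is within $2\kappa|z|$ of $\bar U(z)+\frac\theta4|z|$. This gives the bound on $U(b)$, and also
$$U(z)-Q_aU(z)\ge(\eta\theta/4-4\kappa)|z|=0 .$$

**Claim 3.** *For rational $U\in\mathcal E$ one can in polytime either confirm that $U$ is a majorant, or find $a$ and a rational $z$ with $U(z)<Q_aU(z)$.*

Point beliefs are checked directly. It remains to check $z=(1,t)$ with $t>0$. The values of $t$ at which $z$ or some $zM_j$ changes sector are rational and polynomially many, and we check them directly. Between consecutive ones, $U-Q_aU$ is a rational function of $t$ of polynomial degree and size. Real root isolation finds a rational point where it is negative, if there is one. This proves Claim 3.

We use the ellipsoid method in the following form [GLS88, §3.2]. Let a closed convex subset of the ball of radius $R$ be given by a polytime separation algorithm. Then in polytime one either finds a point of the set or certifies that it contains no ball of radius $1/R$.

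Apply this to the majorants in $\mathcal E$ of norm at most $R$ with $U(b)\le p$. Each inequality $U(z)\ge Q_aU(z)$ is linear in the coefficients, so Claim 3 provides separation. If a point is found, then $p\ge F(b)$ by Claim 1. If not, then $p<(1+\varepsilon)F(b)+\theta/2$ by Claim 2. Bisection on $p\in[0,3]$, down to an interval of length $\theta/2$, gives the required number. □

## 5 Reduction to Leaky Systems

The example of 3.2 shows that an exponentially small leak may change the value substantially. We first find sets of beliefs on which the value is constant, and add actions that cross these sets in one step. After that a small leak is harmless.

**Proposition 2.** *Given a system and a rational $\zeta\in(0,1)$, one can construct, in time polynomial in their binary size, a rational $\eta>0$ and an $\eta$-leaky system of multiplicity 2. It contains the original cells, and its value $F'$ satisfies $F-\zeta\le F'\le F$ on their beliefs.*

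### 5.1 Blocks.

Delete the branches with zero matrices. A $2\times2$ matrix with a zero row is a column times a belief. Route each such branch through a new one-state cell whose only action produces this belief. This inserts a forced step and preserves $F$.

Call an action *inner* if $\sum_jM_j\mathbf 1=\mathbf 1$ and all its matrices are $2\times2$ without zero columns. Each such matrix now has a positive diagonal or a positive antidiagonal.

A *block* is a maximal nonempty set of inner actions whose branches stay among the cells of these actions and connect those cells strongly. Blocks are the maximal end components formed by inner actions. They have disjoint sets of cells and are computable in polytime [dA97].

The *state graph* of a block has an edge for every positive entry of its matrices. The block is *mixing* if this graph is strongly connected, and *triangular* otherwise.

**Lemma 3.** *In a triangular block the states of each cell can be numbered so that all its matrices have $M_{12}=0$.*

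**Proof.** Choose a positive diagonal or antidiagonal in each matrix. The chosen edges form a two-sheeted cover of the graph of cells. Every chosen edge lies on a cycle of the cover, as one sees by lifting a closed walk twice. So the cover is a disjoint union of strongly connected graphs, each meeting every cell.

The state graph is not strongly connected. Hence there are two such graphs, and all edges between them go in the same direction. Number the states accordingly. □

Let $B$ be a mixing block. Choosing its actions uniformly at random gives an irreducible Markov chain. Its stationary distribution $\pi$ is positive and computable in polytime.

Start the chain from a belief $b$ of $B$, and let $d_t$ be its distribution at time $t$. Since $F$ is excessive and subadditive, $F(b)\ge\sum_cF(d_t|_c)$. The Cesàro means of $d_t$ tend to $\pi$, so convexity and continuity give
$$F(b)\ge\sum_cF(\pi|_c). \tag{4}$$

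For each mixing block add a one-state cell $\{h_B\}$ with an action whose branches are the rows $\pi|_c$. Give each cell of $B$ an action that leads surely to $h_B$. The new rewards are zero. By (4), $F$ extends to a majorant of the new system, so the value is preserved.

Finally, give every cell an action *stop*, with zero reward and no branches. The blocks are unchanged. In the rest of this section $N$, $\mu$ and $F$ refer to the resulting system.

### 5.2 Stable Sets.

A *support* is a nonempty subset of a cell. Let $\mathcal S$ be a family of supports closed under nonempty subsets, and let $\Delta(\mathcal S)$ be the compact set of beliefs with support in $\mathcal S$.

An action is *safe* at $b$ if $\sum_j|bM_j|=1$ and all posteriors lie in $\Delta(\mathcal S)$. Safety depends only on the support of $b$ and passes to smaller supports.

A set $J\subseteq\Delta(\mathcal S)$ is *stable* if it is closed, is convex within each cell that belongs to $\mathcal S$, and contains the posteriors of its elements under safe actions. Let $J(b,\mathcal S)$ be the least stable set containing $b$.

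Within a cell, a stable set is a segment or a set of point beliefs. Its *corners* are the ends of these segments and these point beliefs. Write $b^X$ for the uniform belief on a support $X$.

**Lemma 4.** *One can compute in polytime a rational $\nu\in(0,1]$ such that, for all $\mathcal S$ and $X\in\mathcal S$, the nonzero coordinates of the corners of $J(b^X,\mathcal S)$ are at least $\nu$. These corners can be listed, with exact supports and with relative error $2^{-l}$ in the coordinates, in time polynomial in $l$ and the size of the system.*

**Proof.** Call a belief $b$ *interior* if it has two nonzero coordinates. Its *odds* at a state $v$ are $b_v/(1-b_v)$.

*Step 1.* Suppose we are given polynomially many interior beliefs of polynomial size, called seeds. Consider the beliefs reachable from them by safe actions through interior posteriors. The cells reached are found by graph search. For a state $w$ of such a cell we compute the infimum $\tau_w$ of the odds at $w$.

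If $M$ has no zero column, the odds of $bM$ at $w$ are a nondecreasing fractional linear function $g$ of the odds of $b$ at one of its two states $v$. Draw an edge $v\to w$ labeled $g$, and label walks by compositions. All labels have nonnegative coefficients. They are positive on $(0,\infty)$, they extend continuously to 0, and $g(\tau)/\tau$ is nonincreasing.

Let $\iota_v$ be the least odds of a seed at $v$, or $\infty$ if there is none. Then $\tau_w$ is the infimum of $g(\iota_v)$ over walks to $w$ from vertices $v$ with $\iota_v<\infty$.

Consider the numbers $\tau\ge0$ such that $g(\tau)\ge\tau$ for all closed walks at $v$ of length at most $N$. They form a closed interval from 0 to some $\chi_v\le\infty$. Since the labels are monotone, membership of a rational $\tau$ is tested by dynamic programming.

The number $\chi_v$ is $0$, $\infty$, or a positive root of a nonzero integer polynomial of degree at most 2 and of polynomial size. In the last case $|\log\chi_v|$ is polynomially bounded. So two membership tests distinguish the cases, and bisection approximates $\chi_v$ in polytime.

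Put $x_v=\min(\iota_v,\chi_v)$. We claim that
$$\tau_w=\min\{g(x_v):\ x_v<\infty,\ g\text{ labels a walk }v\to w\text{ of length}<N\}. \tag{5}$$

Every walk satisfies $\tau_w\le g(\tau_v)$. Applied to closed walks this gives $\tau_v\le\chi_v$. Hence $\tau_v\le x_v$, which proves "$\le$".

For "$\ge$", take a walk of length at least $N$ started with the value $x_v$. It contains a simple cycle at some $v'$, entered with some value $x$. If $x\le\chi_{v'}$, delete the cycle. If $x>\chi_{v'}$, the cycle is left with a value at least $\chi_{v'}$, so start the walk at the end of the cycle with the value $x_{v'}$. In both cases the walk gets shorter and its final value does not increase. This proves (5).

Formula (5) is evaluated by dynamic programming. Relative errors do not grow, since $g(\lambda\tau)\le\lambda g(\tau)$ for $\lambda\ge1$. The formula also shows that either $\tau_w=0$, which is detected exactly, or $|\log\tau_w|$ is polynomially bounded.

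*Step 2.* Maintain a set $\Sigma$ of point beliefs known to lie in $J(b^X,\mathcal S)$, initially empty. Take $b^X$ and the posteriors of the members of $\Sigma$ under safe actions. Put the point beliefs among them into $\Sigma$, and use the others as seeds in Step 1. Add to $\Sigma$ each point belief that is a limit of the reachable interior beliefs, or a posterior of one of them under a safe action.

Repeat until $\Sigma$ stops growing, which takes at most $N+1$ rounds. A seed is always $b^X$ or a normalized row of a matrix of the system, so sizes do not accumulate.

Take all the beliefs found, and form their closed convex hull within each cell belonging to $\mathcal S$. The result is contained in $J(b^X,\mathcal S)$. It is stable, because $z\mapsto zM$ is linear and safety passes to smaller supports. So it equals $J(b^X,\mathcal S)$. Its corners are given by $\Sigma$ and the numbers $\tau_w$. □

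### 5.3 Plateaus.

Fix a state $h$. Start with the family $\mathcal S$ of all supports. While some $X\in\mathcal S$ has $e_h\notin J(b^X,\mathcal S)$, delete $X$ and its supersets. The support $\{h\}$ is never deleted, and there are at most $2N$ rounds.

Let $\mathcal S_h$ be the final family. Call $J_h=J(e_h,\mathcal S_h)$ the *plateau* of $h$. By Lemma 4, $\mathcal S_h$ and the corners of $J_h$ are computable in polytime. An *exit* of $J_h$ is a pair $(b,a)$ where $b$ is a corner and $a$ is not safe at $b$ with respect to $\mathcal S_h$. Put $\gamma=(\mu\nu)^{2N+1}$.

**Lemma 5.**

*(a) Every excessive $H$ satisfies $H\ge H(e_h)$ on $\Delta(\mathcal S_h)$, with equality on $J_h$.*

*(b) There is an excessive $H_h$ with $H_h(e_h)=1$ and $P_aH_h(b)\le1-\gamma$ for every exit $(b,a)$ of $J_h$.*

*(c) Some exit $(b^h,a^h)$ satisfies $Q_{a^h}F(b^h)=F(e_h)$.*

**Proof.** (a) The set $Z$ of minimizers of $H$ on $\Delta(\mathcal S_h)$ is nonempty and stable. It suffices to show $e_h\in Z$. Take $b\in Z$, with support $X$.

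Call beliefs $b',b''$ *$\lambda$-close* if $b'\le tb''\le\lambda b'$ for some $t>0$. Close beliefs have the same support, and their posteriors along any branch are again $\lambda$-close. Choose $\lambda$ so that $b$ and $b^X$ are $\lambda$-close.

Let $Z'$ be the set of beliefs $\lambda$-close to an element of $Z$. It arises by widening each segment of $Z$ by $\ln\lambda$ on both sides in the coordinate $\ln(b_1/b_2)$. So $Z'$ is stable. It contains $b^X$, and hence contains $e_h$, because $X$ was not deleted. A point belief is close only to itself, so $e_h\in Z$.

(b) Let $H^0(z)=z_h$ on the cell of $h$, and $H^0=0$ elsewhere. Put $H^{k+1}=\max(H^0,\max_aP_aH^k)$. The increasing limit $H_h$ is excessive, and $H_h(e_h)=1$. The function $D(z)=|z|-H_h(z)$ is nonnegative and superadditive, hence monotone.

We show by induction that after $i$ rounds every deleted support $X$ has $D(\mathbf 1_X)\ge(\mu\nu)^i$, where $\mathbf 1_X$ is the indicator row. Assume this for $i$, and let $\mathcal S$ be the current family. Let $b$ have all nonzero coordinates at least $\nu$, and let $a$ be unsafe at $b$. Then either $1-\sum_j|bM_j|\ge\mu\nu$, or $bM_j\ge\mu\nu\mathbf 1_{X'}$ for some $j$ and some deleted $X'$. In both cases
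$$1-P_aH_h(b)=\Big(1-\sum_j|bM_j|\Big)+\sum_jD(bM_j)\ge(\mu\nu)^{i+1}. \tag{6}$$

Let $X$ be deleted next, so that $e_h\notin J=J(b^X,\mathcal S)$. We prove $H^k\le1-(\mu\nu)^{i+1}$ on $J$ by induction on $k$. By convexity it suffices to consider a corner $b$. There $H^0(b)\le1-\nu$, since $b\ne e_h$. Safe actions have their posteriors in $J$, and unsafe actions obey (6).

Thus $D(\mathbf 1_X)\ge D(b^X)\ge(\mu\nu)^{i+1}$, and supersets of $X$ follow by monotonicity. This completes the induction on $i$. Inequality (6) for the final family gives (b).

(c) Let $y$ be the maximum of $Q_aF(b)$ over the exits. Exits exist, since *stop* is unsafe. By (a), $y\le F(e_h)$. Safe actions earn no reward, so the same induction over corners gives $F_k\le y$ on $J_h$. Hence $y=F(e_h)$. □

### 5.4 An Auxiliary Walk.

The walk defined here serves only the analysis and is not computed. Put $u=\zeta\gamma/(18N)$.

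A belief $b$ is *near* $J_h$ if $b\ge(1-u)b'$ for some $b'\in J_h$. It is *free* if it is near no plateau. Every point belief lies in a plateau, so a free belief has two coordinates, both greater than $u$. A free belief $b$ also differs by more than $u^2$ in each coordinate from every plateau belief $b'$ of its cell, since otherwise $b'\le(1+u)b$.

An action is *optimal* at $b$ if $Q_aF(b)=F(b)$. It is *idle* if it is inner and all its matrices are multiples of permutation matrices.

**Lemma 6.** *One can choose an optimal action $a(b)$ at every belief so that, when these actions are followed, a run of idle actions has expected length at most $N\mu^{-N}$.*

**Proof.** Idle actions preserve the unordered pair of coordinates of a belief. Fix such a pair, and let $O$ be the set of at most $N$ beliefs that have it. Let $Y\subseteq O$ consist of the beliefs from which no path of optimal idle actions reaches a belief with an optimal non-idle action.

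Suppose $Y\neq\emptyset$. Let $v$ be the maximum of $F$ on $Y$, attained on $Y'\subseteq Y$. Optimal actions on $Y'$ are idle and stay in $Y$. They preserve the mean of $F$, so they stay in $Y'$. The other actions, among them *stop*, have $Q_aF\le y$ on $Y'$ for some $0\le y<v$. By induction $F_k\le y$ on $Y'$, a contradiction.

So $Y$ is empty. Choose an optimal non-idle action where there is one, and elsewhere the first action of a shortest path to such a belief. A run then ends within $N$ moves with probability at least $\mu^N$. □

The walk moves as follows. At a free belief $b$ it plays $a(b)$. At any other belief it picks $h$ with $b$ near $J_h$, replaces $b$ by $b^h$ and plays $a^h$. We call the latter move a *jump*. Playing $a$ at $b$ leads to success with probability $br^a$, to the $j$th posterior with probability $|bM_j|$, and to failure otherwise.

**Lemma 7.** *From any belief, the expected number of jumps is at most $2N/\gamma$, and the expected number of moves is at most*
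$$\Lambda=(1+2N/\gamma)\,(1+N(u\mu)^{-N})\,(1+8u^{-4}\mu^{-3})\,(1+N\mu^{-N}).$$

**Proof.** We use the following fact several times. Let a nonnegative supermartingale start at $y$ or below, and let it drop in conditional expectation by at least $d$ at each move of some kind. Then the expected number of such moves is at most $y/d$.

*Jumps.* Let $\Phi=\sum_{h'}H_{h'}$, taken to be 0 after the walk ends. Then $0\le\Phi\le N$, and $\Phi$ does not increase in expectation at free beliefs. If $b$ is near $J_h$, Lemma 5(a) gives $\Phi(b)\ge\Phi(b^h)-Nu$. Since $H_h(b^h)=1$, Lemma 5(b) gives $P_{a^h}\Phi(b^h)\le\Phi(b^h)-\gamma$. So a jump lowers $\Phi$ in expectation by at least $\gamma/2$.

Call a maximal sequence of consecutive moves from free beliefs a *stretch*. Inside a stretch, call a maximal sequence of consecutive actions of one block a *sojourn*.

**Claim 1.** *In a stretch, the expected number of actions that belong to no block is at most $N(u\mu)^{-N}$.*

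Call the blocks, and the two-state cells outside blocks, *units*. We rank the units so that every inner action outside the blocks has a branch to a unit of lower rank.

Suppose every unit not yet ranked had such an action with all its branches into unranked units. Pick one action for each unit, and take a bottom strongly connected component of the resulting graph on units. Its picked actions, together with the actions of its blocks, would be contained in a block, which is impossible. So some unranked unit has no such action, and it receives the next rank.

At a free belief every branch has probability at least $u\mu$. An action that is not inner therefore ends the walk, or produces a point belief, with probability at least $u\mu$. An inner action outside the blocks lowers the rank with probability at least $u\mu$. Block actions preserve the rank.

So, whatever the past, with probability at least $(u\mu)^N$ the stretch contains at most $N$ further actions outside the blocks. Claim 1 follows.

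**Claim 2.** *In a sojourn, the expected number of non-idle actions is at most $8u^{-4}\mu^{-3}$.*

First let the block be triangular, numbered as in Lemma 3. Let $p$ and $p'$ be the beliefs in state 2 before and after a move. Always $\mathbf Ep'\le p$, and if some branch has $M_{21}>0$ then $\mathbf Ep'\le p-u\mu$.

Otherwise all matrices of the action are diagonal. If the action is not idle, some branch has $M_{11}\ne M_{22}$. This branch has probability at least $\mu$, and on it
$$|p'-p|=p(1-p)|M_{22}-M_{11}|/|bM|\ge u^2\mu .$$

The function $f(p)=3p-p^2$ takes values in $[0,2]$, has slope at least 1, and satisfies $\mathbf Ef(p')=f(\mathbf Ep')-\mathrm{Var}\,p'$. So $f(p)$ is a supermartingale that drops by at least $u^4\mu^3$ at each non-idle move.

Now let the block $B$ be mixing. The action leading to $h_B$ is safe throughout the construction of $\mathcal S_{h_B}$, so no support in the cells of $B$ is deleted. Hence the actions of $B$, and the action with branches $\pi|_c$, are safe for $\mathcal S_{h_B}$.

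Let the sojourn start at $b$ in the cell $c$, and let $b^\circ$ be $\pi|_c$ normalized. Then $b^\circ\in J_{h_B}$. Also $b^\circ\ge\mu b$, because $\pi$ is part of the data.

Let $M$ be the product of the matrices traversed so far, and put $Y=\sqrt{|\det M|}/|bM|$. The belief $b^\circ M/|b^\circ M|$ lies in $J_{h_B}$. In each coordinate it differs from the current belief by
$$\frac{|b_1-b_1^\circ|\,|\det M|}{|bM|\,|b^\circ M|}\le\frac{Y^2}{\mu}.$$
So $Y>u\mu$ as long as the current belief is free.

Initially $Y=1$, and a move multiplies its conditional expectation by $\sum_j\sqrt{|\det M_j|}$. Let $s_j$ be the mean of the two row sums of $M_j$, so that $\sum_js_j=1$. The number $|\det M_j|$ is at most the product of the row sums, and hence at most $s_j^2$. It equals $s_j^2$ only if $M_j$ is a multiple of a permutation matrix.

When the inequality is strict, $s_j^2-|\det M_j|\ge\mu^2/4$, and so $s_j-\sqrt{|\det M_j|}\ge\mu^2/8$. Thus $Y$ is a supermartingale that drops by at least $u\mu^3/8$ at each non-idle move. Claim 2 follows.

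Jumps separate the stretches, actions outside the blocks separate the sojourns, and non-idle actions separate the idle runs within a sojourn. The bounds of Claims 1 and 2 and of Lemma 6 hold conditionally on any past. Multiplying them with the bound on jumps gives $\Lambda$. □

### 5.5 Shortcuts.

**Proof of Proposition 2.** For every state $h$ and every corner $b'$ of $J_h$, compute a rational row $\tilde b$ with $(1-u)b'\le\tilde b\le b'$. For every $X\in\mathcal S_h$, add a *shortcut* action to the cell of $X$. It has zero reward and one branch, whose matrix $M$ has the row $\tilde b$ at each state of $X$ and zero rows elsewhere. Let $F_k^*$ and $F^*$ be the values of the enlarged system.

Let $z'$ be the restriction of a weight $z$ to $X$. By Lemma 5(a),
$$F(zM)=|z'|\,F(\tilde b)\le|z'|\,F(e_h)\le F(z')\le F(z).$$
So $F$ is a majorant of the enlarged system, and $F^*\le F$.

Suppose $b\ge(1-u)b''$ with $b''\in J_h$. The shortcut from the support of $b''$ to the corner $b^h$ takes $b$ to a weight at least $(1-u)^2b^h$. This gives the first of the following inequalities. The second follows from Lemma 5(a), (c) and the Lipschitz property:
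$$F^*_{k+2}(b)\ge Q_{a^h}F_k^*(b^h)-2u,\qquad F(b)\le Q_{a^h}F(b^h)+u .$$
At a free belief, $F^*_{k+2}(b)\ge Q_{a(b)}F^*_k(b)$ and $F(b)=Q_{a(b)}F(b)$.

Let $p_k$ be the probability that the walk from $b$ succeeds within $k$ moves. Iterate these relations along the walk. By Lemma 7 and Markov's inequality,
$$F^*_{2k}(b)\ge p_k-\frac{4Nu}\gamma,\qquad F(b)\le p_k+\frac\Lambda k+\frac{2Nu}\gamma .$$
With $k=\lceil3\Lambda/\zeta\rceil$ we get $F^*_{2k}(b)\ge F(b)-2\zeta/3$.

Put $\eta=\zeta/(6k)$, a rational of polynomial size. Multiply all matrices of the enlarged system by $1-\eta$. The result is $\eta$-leaky, and on beliefs its value satisfies
$$F\ge F'\ge(1-\eta)^{2k}F^*_{2k}\ge F-\zeta .\qquad\square$$

## 6 Proofs of the Theorems

### 6.1 Proof of Theorem 2.

We use the standard rounding of approximate Pareto sets, as in [PY00]. Let $d$ bound the number of branches of an action. Take the least $l$ with $2^{1-l}\le\varepsilon/(2k(d+1))$. *Rounding* means rounding each coordinate down to $l$ significant binary digits.

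Put $A_0(c)=\{0\}$. To form $A_{i+1}(c)$, treat each action $a$ of $c$ as follows. Start with the rounded column $r^a$. For each branch $j$ in turn, add a vector of $M_jA_i(c_j)$ in all possible ways, round, and remove duplicates. Take the union over $a$. With each resulting vector store one action and one tuple of successor vectors that produce it.

Following the stored choices from $\alpha\in A_k(c)$ gives a policy whose vector of success probabilities is at least $\alpha$. Conversely, let $\beta$ be the vector of any $k$-step policy. By induction, some $\alpha\in A_k(c)$ satisfies
$$\alpha\ge(1-2^{1-l})^{k(d+1)}\beta\ge(1-\varepsilon/2)\beta .$$

Every nonzero coordinate that occurs lies in $[\mu^k/2,1]$, so it takes one of $O(2^lk\log(2/\mu))$ values. For fixed $m$ all the sets therefore have polynomial size.

Given an initial belief $b$, output the maximum of $b\alpha$ over $A_k(c)$. The corresponding policy succeeds with at least this probability. □

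### 6.2 Proof of Theorem 1.

Delete the states from which no path leads to a positive reward. This does not change the success probability of any policy. Now every belief $b$ has $F(b)\ge f:=\mu^N/2$: play the actions along a shortest path from its likelier state to a reward.

(i) Apply Proposition 2 with $\zeta=\varepsilon f/4$. Then apply Proposition 1 with $\theta=\varepsilon f/4$ and relative error $\varepsilon/4$. The result lies between $(1-\varepsilon/4)F(b)$ and $(1+\varepsilon/2)F(b)$. Divide it by $1+\varepsilon/2$.

(ii) Nearly optimal actions alone might postpone success forever, so the strategy has two phases. Put $\varepsilon'=\varepsilon/5$. Before its $t$th action in the first phase, it computes the current belief $b$ exactly. Using (i) and Theorem 2, it also computes
$$p\in[(1-\varepsilon')F(b),\,F(b)],\qquad p'\in[(1-\varepsilon')F_t(b),\,F_t(b)].$$

- If $p'\ge(1-2\varepsilon')p$, it enters the second phase and follows the $t$-step policy of 6.1 from $b$. This succeeds with probability at least $p'\ge(1-3\varepsilon')F(b)$.
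- Otherwise it uses (i) to approximate every $Q_aF(b)$, and plays an action with $Q_aF(b)\ge(1-\varepsilon'/t^2)F(b)$.

By Dini's theorem, $F_t\to F$ uniformly on beliefs. Since $F\ge f$, there is $t_0$ with $F_{t_0}\ge(1-\varepsilon')F$ everywhere, and at time $t_0$ the test must succeed. Backward induction from $t_0$ bounds the success probability from an initial belief $b$ below by
$$(1-3\varepsilon')\prod_{t\ge1}(1-\varepsilon'/t^2)\,F(b)\ge(1-\varepsilon)F(b).$$

The strategy need not know $t_0$. On input $W$ it replays its decisions on the prefixes of $W$, which takes polynomial time. On histories that are impossible in the system, and after the second phase ends, it acts arbitrarily. □

### 6.3 Proof of Theorem 3.

Depth-first evaluation of (1) gives membership in PSPACE. For hardness we encode a quantified 3CNF formula by a product of integers. Products were used for an NP-hardness result on two environments in [RS14].

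Give the $i$th clause the $i$th prime $q_i$, and put $Z=\prod_iq_i^3$. Consider a game in which every round selects one of two factors.

- There is one round for each variable, in the order of the quantifiers. Its value is chosen by the controller if the variable is existential, and by a fair coin otherwise. The factor is $\prod_iq_i^{n_i}$, where $n_i$ counts the literals of clause $i$ that this value makes true.
- Then, for each clause $i$, the controller chooses twice between the factors $1$ and $q_i$.

The controller can force the product of the factors to equal $Z$ if and only if the formula is true. Let $l$ be the number of rounds. Divide each factor by $Z$, which gives a number in $(0,1]$. Let $\omega$ be the product of the selected numbers, and put $\omega_*=Z^{1-l}$.

The graph has a target and a trap, each with its own color. It also has colors $(i,e)$, for $0\le i\le l$ and $e\in\{0,1\}$, each with two states. Suppose round $i$ has outcome $e$, determined by the action or by the coin, and selects the number $w$. Then:

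- state 1 moves to state 1 of color $(i,e)$ with probability $w$, and otherwise to the trap;
- state 2 moves to state 2 of color $(i,e)$ with probability $w^2$, and otherwise to the target.

After round $l$, state 1 moves to the target and state 2 to the trap. The initial distribution, on color $(0,0)$, is $(2\omega_*,1)/(1+2\omega_*)$.

Policies correspond to strategies in the game. For every $k>l$, including $k=\infty$,
$$R_k(\sigma)=\frac{2\omega_*\mathbf E\omega+1-\mathbf E\omega^2}{1+2\omega_*}=\frac{1+\omega_*^2-\mathbf E(\omega-\omega_*)^2}{1+2\omega_*},$$
where the expectation is over the coins.

If the formula is true, the optimum is $p_*=(1+\omega_*^2)/(1+2\omega_*)$. If it is false, every policy has $|\omega-\omega_*|\ge Z^{-l}$ with probability at least $2^{-l}$. The optimum is then at most $p_*-g$, where $g=2^{-l}Z^{-2l}/3$. This proves hardness of the threshold problem, and of approximation with polynomially many digits.

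Finally, add an initial vertex with two actions. One enters the graph above. The other reaches the target with probability $p_*-g/2$, and the trap otherwise. For $k\ge l+2$, the first action of any optimal policy decides the formula. □
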